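\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\expo}{Expo}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}

\keywords{Permute-and-Flip, Report Noisy Max, Top-$m$ Selection, Stochastic Dominance}

\title[Noisy top-$m$ dominates permute-and-flip]{Report-Noisy-Top-$m$ with Exponential Noise Dominates Repeated and Joint Permute-and-Flip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Permute-and-flip and report noisy max with exponential noise are two descriptions of one private selection mechanism. We show that they stop agreeing when $m\geq 2$ outcomes are selected. On every dataset, adding exponential noise once and reporting the top $m$ stochastically dominates both running permute-and-flip $m$ times and running it once over all $m$-subsets scored by their sums. The supremum of the ratio of expected errors is exactly $(m+1)!/2^m$ in the first case and is infinite in the second.
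\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Many uses of differentially private selection call for several outcomes rather than one, such as the most frequent itemsets in a database \cite{bhaskar} or the most popular items in a catalog \cite{durfee,joint}. In this task there are $k$ outcomes, each with a confidential quality score, and we must return $m$ of them whose scores are as high as possible.

For $m=1$, the Permute-and-Flip mechanism of McKenna and Sheldon \cite{paf} is at least as accurate as the exponential mechanism \cite{em} on every dataset. Ding et al.~\cite{ding} proved that it has the same output distribution as Report Noisy Max with exponential noise. The two descriptions suggest different algorithms for larger $m$. Starting from Permute-and-Flip, we would run it $m$ times and remove each winner, or run it once with the $m$-subsets as outcomes. Starting from Report Noisy Max, we would add noise once and report the $m$ highest noisy scores.

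Does the equivalence survive, and if not, which side should we follow? With Gumbel noise, repeating the selection and adding noise once give the same distribution \cite{durfee}. With exponential noise, the repeated algorithm serves as the pure differential privacy baseline in \cite{joint}, and the one-shot algorithm is studied in \cite{lipschitz}. We know of no result comparing them.

In this paper, we prove that the one-shot algorithm, which needs only $k$ noise values, is the most accurate of the three on every dataset. It also dominates repeated and one-shot selection with Laplace, Gumbel or logistic noise of the same scale. We then find the exact worst-case cost of redrawing the noise. The expected error of repeated Permute-and-Flip can be larger by any factor below $(m+1)!/2^m$, and by no factor above it. For the repeated exponential mechanism the constant is $(m+1)!$. Finally, we show that the one-shot algorithm is Pareto optimal among mechanisms that divide the privacy budget evenly over the selected outcomes.

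Section~\ref{sec:prelim} defines the algorithms. Section~\ref{sec:dom} proves the two dominance theorems, Section~\ref{sec:factor} determines the constants, and Section~\ref{sec:opt} treats optimality. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:prelim}
Write $[k]=\{1,\dots,k\}$ for the outcomes and fix $1\leq m<k$. A dataset determines a score vector $q\in\mathbb{R}^k$, and one person can change each score by at most $\Delta$. Our mechanisms see the data only through $q$.

\begin{definition}[Pure Differential Privacy \cite{dmns}]\label{def:dp}
A mechanism $M$ is $\varepsilon$-differentially private if $\pr{M(q)=y}\leq e^{\varepsilon}\,\pr{M(q')=y}$ for every output $y$ and all $q,q'\in\mathbb{R}^k$ with $\|q-q'\|_\infty\leq\Delta$.
\end{definition}

Throughout, we use the notation
\[
\lambda=\frac{\varepsilon}{2m\Delta},\qquad p_i=e^{\lambda q_i},\qquad w_A=\prod_{i\in A}p_i,\qquad x_+=\max\{x,0\},
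\]
and call $p_i$ the \emph{weight} of outcome $i$. Given weights, \emph{Permute-and-Flip} visits the outcomes in a uniformly random order, accepts $i$ with probability $p_i/\max_j p_j$, and returns the first accepted outcome. The theorem of Ding et al.~\cite{ding} states that this outcome is distributed as the index maximizing $q_i+X_i$, where the $X_i$ are independent $\expo(\lambda)$ variables, i.e., exponential with rate $\lambda$. We consider three ways of passing to $m$ outcomes.

\begin{enumerate}
\item \textbf{Report Noisy Top-$m$ with Exponential Noise} is shown in Algorithm~\ref{alg:top}.

\item \textbf{Peeling}, shown in Algorithm~\ref{alg:peel}, selects the outcomes in batches and draws fresh noise for each batch. Following \cite{lipschitz}, we call a noise distribution \emph{Lipschitz} if its survival function $S(x)=\pr{X>x}$ satisfies
\begin{equation}\label{eq:lip}
S(x+t)\geq e^{-\lambda t}S(x)\qquad\text{for all }x\in\mathbb{R},\ t\geq 0.
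\end{equation}
Such an $S$ is continuous. Exponential, Gumbel, Laplace and logistic noise of scale $1/\lambda$ are all Lipschitz \cite{lipschitz}. With batches of size one, exponential noise gives \textbf{Repeated Permute-and-Flip}, by \cite{ding}. Gumbel noise gives the \textbf{Repeated Exponential Mechanism}, which picks each remaining outcome with probability proportional to its weight. A single batch gives one-shot selection with any Lipschitz noise.

\item \textbf{Joint Permute-and-Flip} treats each $m$-subset $A$ as one outcome, with score $\sum_{i\in A}q_i$ and sensitivity $m\Delta$, and spends the whole budget on one selection. In other words, it runs Permute-and-Flip with the weights $w_A$.\footnote{When $m>k/2$, one can reduce the noise by selecting the $k-m$ outcomes to be left out. The same device is available to the other two algorithms, and our results then apply with $-q$ and $k-m$ in place of $q$ and $m$.}
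\end{enumerate}

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwIn{Scores $q_1,\dots,q_k$, number of outputs $m$, rate $\lambda$}
\For{$i=1,\dots,k$}{
  $v_i\gets q_i+\expo(\lambda)$\;
}
\Return the indices of the $m$ largest $v_i$, largest first
\caption{Report Noisy Top-$m$ with Exponential Noise}\label{alg:top}
\end{algorithm}

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwIn{Scores $q_1,\dots,q_k$, positive batch sizes with $b_1+\dots+b_L=m$, Lipschitz survival functions $S_1,\dots,S_L$}
$R\gets[k]$, $\ \tau\gets$ empty list\;
\For{$r=1,\dots,L$}{
  $v_i\gets q_i+X_i$ for $i\in R$, with fresh independent $X_i$ drawn from $S_r$\;
  Move the $b_r$ indices with the largest $v_i$ from $R$ to the end of $\tau$, largest first\;
}
\Return $\tau$
\caption{Peeling with Lipschitz Noise}\label{alg:peel}
\end{algorithm}

When order is irrelevant, we identify a list with the set of its entries. The \emph{error} of an $m$-subset $A$ is $\max_{|B|=m}\sum_{i\in B}q_i-\sum_{i\in A}q_i$, and $A$ is \emph{optimal} if its error is zero. Our comparisons use a stronger notion than expected error.

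\begin{definition}[Dominance]
For sets of equal size, write $A\succeq B$ if, for every $\ell$, the $\ell$-th largest score in $A$ is at least the $\ell$-th largest score in $B$. A mechanism $M$ \emph{dominates} $M'$ if, for every $q$, their outputs can be coupled so that $M(q)\succeq M'(q)$ almost surely.
\end{definition}

In particular, a dominating mechanism has a stochastically smaller error and a stochastically larger lowest selected score.

It is convenient to view Algorithm~\ref{alg:top} as a race. The time $T_i=e^{-\lambda v_i}$ equals $U_i/p_i$, where $U_1,\dots,U_k$ are independent and uniform on $(0,1)$, and the algorithm reports the $m$ earliest finishers. For $R\subseteq[k]$ and a list $s=(s_1,\dots,s_n)$ of distinct elements of $R$, the probability that the race among the elements of $R$ begins with $s$ is
\begin{equation}\label{eq:race}
P_R(s;p)=\prod_{\ell=1}^n p_{s_\ell}\int\limits_{0<t_1<\dots<t_n}\ \prod_{\ell=1}^n\ind{p_{s_\ell}t_\ell<1}\prod_{j\in R\setminus s}(1-p_jt_n)_+\,dt_1\cdots dt_n.
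\end{equation}
Multiplying all weights by a constant does not change this probability. By \cite{ding}, the case $n=1$ is the output distribution of Permute-and-Flip.

Lowering the weights can only increase the integrand in \eqref{eq:race}. Hence, for $0<c\leq1$,
\begin{equation}\label{eq:priv}
cp_i\leq p'_i\leq p_i\ \text{ for all }i\in R\quad\Longrightarrow\quad P_R(s;p')\geq c^{\,n}P_R(s;p).
\end{equation}
Taking $n=m$ and $c=e^{-2\lambda\Delta}$, after a common rescaling of the weights, recovers the known fact that Algorithm~\ref{alg:top} is $\varepsilon$-differentially private.

We will often use Chebyshev's association inequality. It states that if $f$ and $g$ are monotone in the same direction, then $\ex{f(Y)g(Y)}\geq\ex{f(Y)}\ex{g(Y)}$ for a real random variable $Y$. The inequality is reversed if they are monotone in opposite directions.

\section{The Dominance}\label{sec:dom}
In this section we label the outcomes so that $q_1\geq\dots\geq q_k$.

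We compare Algorithms~\ref{alg:top} and~\ref{alg:peel} by means of an intermediate algorithm, Algorithm~\ref{alg:rec}, which carries out all rounds of peeling with the $k$ uniform variables of a single race. After a round, all we know about each loser is that its noisy score was below a threshold. The algorithm rescales the loser's uniform variable to remove this information and then uses it again.

For $u\in(0,1)$, let $\psi_r(u)=\inf\{x:S_r(x)\leq u\}$. Since $S_r$ is continuous, $S_r(\psi_r(u))=u$, and $\psi_r(u)\leq x$ holds exactly when $u\geq S_r(x)$. In particular, $\psi_r$ maps a uniform variable to one with survival function $S_r$.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwIn{The inputs of Algorithm~\ref{alg:peel}, independent uniform $U_1,\dots,U_k$}
$R\gets[k]$, $\ \tau\gets$ empty list\;
\For{$r=1,\dots,L$}{
  $v_i\gets q_i+\psi_r(U_i)$ for $i\in R$\;
  Move the $b_r$ indices with the largest $v_i$ from $R$ to the end of $\tau$, largest first\;
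  $\theta\gets$ the smallest noisy score in this batch\;
  \For{$i\in R$}{
    $u_i\gets S_r(\theta-q_i)$\;
    $U_i\gets (U_i-u_i)/(1-u_i)$\;\label{line:rescale}
  }
}
Append the elements of $R$ to $\tau$ in increasing order of $U_i/p_i$\;\label{line:rest}
\Return $\tau$
\caption{Intermediate Algorithm (Peeling with Recycled Noise)}\label{alg:rec}
\end{algorithm}

\begin{lemma}\label{lem:same}
The first $m$ entries returned by Algorithm~\ref{alg:rec} are distributed as the output of Algorithm~\ref{alg:peel}.
\end{lemma}
\begin{proof}
It suffices to show that at the start of each round, given the current list $\tau$, the variables $(U_i)_{i\in R}$ are independent and uniform on $(0,1)$. This holds in the first round. Suppose it holds in round $r$, so that ties have probability zero. Condition on the ordered batch chosen in this round and on the $U_j$ of its members, which determine $\theta$. The only constraint on a remaining outcome $i$ is $v_i\leq\theta$, that is, $U_i\geq u_i$. Each constraint involves one variable, so the remaining $U_i$ are independent and uniform on the intervals $[u_i,1)$. Line~\ref{line:rescale} makes them independent and uniform on $(0,1)$, whatever values we conditioned on.
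\end{proof}

Now let $\sigma$ list all $k$ outcomes in increasing order of $U_i/p_i$, using the \emph{initial} values of the $U_i$. The first $m$ entries of $\sigma$ are distributed as the output of Algorithm~\ref{alg:top}. The next lemma says that every pair misordered by $\sigma$ is also misordered by the output $\tau$ of Algorithm~\ref{alg:rec}.

\begin{lemma}\label{lem:inv}
Almost surely, if $i<j$ and $j$ precedes $i$ in $\sigma$, then $j$ precedes $i$ in $\tau$.
\end{lemma}
\begin{proof}
Let $\rho=p_j/p_i\leq1$. The hypothesis says that initially
\begin{equation}\label{eq:invariant}
U_j<\rho\,U_i.
\end{equation}
Consider a round $r$ that starts with $i,j\in R$ and with \eqref{eq:invariant} true. If we had $v_j\leq v_i$, then \eqref{eq:lip} would give
\[
U_j=S_r(v_j-q_j)\geq S_r(v_i-q_j)\geq\rho\,S_r(v_i-q_i)=\rho\,U_i.
\]
Therefore $v_j>v_i$. If either outcome is selected in this round, it follows that $j$ precedes $i$ in $\tau$.

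Suppose neither is selected. Since $\theta-q_j\geq\theta-q_i$, monotonicity of $S_r$ and \eqref{eq:lip} give $\rho u_i\leq u_j\leq u_i$. Using also $U_i\geq u_i$, we get
\[
\frac{U_j-u_j}{1-u_j}<\frac{\rho\,(U_i-u_i)}{1-u_j}\leq\rho\,\frac{U_i-u_i}{1-u_i}.
\]
So Line~\ref{line:rescale} preserves \eqref{eq:invariant}. If both outcomes remain after the last round, then \eqref{eq:invariant} makes Line~\ref{line:rest} place $j$ before $i$.
\end{proof}

These two lemmas give our first result, which holds for all prefixes of the output at once.

\begin{theorem}\label{thm:peel}
Algorithm~\ref{alg:top} dominates Algorithm~\ref{alg:peel} for all batch sizes and all Lipschitz noise distributions. Moreover, for every $q$ the outputs can be coupled so that, almost surely,
\[
\{\sigma_1,\dots,\sigma_n\}\succeq\{\tau_1,\dots,\tau_n\}\qquad\text{for every }n\leq m.
\]
In particular, Algorithm~\ref{alg:top} dominates Repeated Permute-and-Flip.
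\end{theorem}
\begin{proof}
By Lemma~\ref{lem:same}, the lists $\sigma$ and $\tau$ provide a coupling. Let $A$ and $B$ be the sets of their first $n$ entries. It is enough to show that $|A\cap[a]|\geq|B\cap[a]|$ for every $a$. If this fails, there is an $i\leq a$ in $B\setminus A$. Since $|A|=|B|$, there is also a $j>a$ in $A\setminus B$. Then $j$ precedes $i$ in $\sigma$ but not in $\tau$, contradicting Lemma~\ref{lem:inv}.
\end{proof}

We turn to Joint Permute-and-Flip. It is a race among $\binom{k}{m}$ subsets, so its noise cannot be matched with that of Algorithm~\ref{alg:top} outcome by outcome. Instead we compare probabilities. Let $\mu(A)$ and $\nu(A)$ be the probabilities that Algorithm~\ref{alg:top} and Joint Permute-and-Flip, respectively, return the set $A$. Both are positive, and \eqref{eq:race} applied to the race among subsets gives
\begin{equation}\label{eq:nu}
\nu(A)=w_A\int_0^{1/w_A}\prod_{B\neq A}(1-w_Bt)_+\,dt.
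\end{equation}
First we show that exchanging an outcome for a better one raises $\mu$ by at least as large a factor as it raises $\nu$.

\begin{lemma}\label{lem:ratio}
Let $|C|=m-1$, let $i<j$ lie outside $C$, and put $A^+=C\cup\{i\}$ and $A^-=C\cup\{j\}$. Then $\mu(A^+)/\mu(A^-)\geq\nu(A^+)/\nu(A^-)$.
\end{lemma}
\begin{proof}
Scale the weights so that $p_i=1$ and $p_j=\rho\leq1$. Let $R=[k]\setminus(C\cup\{i,j\})$ and define
\[
W(t)=\prod_{r\in R}(1-p_rt)_+,\qquad G(t)=\prod_{c\in C}\min\{1,p_ct\},\qquad h(x)=\frac{1-\rho x}{\rho(1-x)}.
\]
The function $h$ is nondecreasing on $[0,1)$.

A set is returned by Algorithm~\ref{alg:top} when its last member finishes before every nonmember. For $t\leq1$, the last member of $A^+$ has finished by time $t$ with probability $H(t)=tG(t)$. For $A^-$ this probability is $\rho H(t)$. Discarding the times $t>1$ in the case of $A^+$, we obtain
\[
\mu(A^+)\geq\int_0^1(1-\rho t)W(t)\,dH(t),\qquad
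\mu(A^-)=\rho\int_0^1(1-t)W(t)\,dH(t).
\]
Thus $\mu(A^+)/\mu(A^-)\geq h(x_\mu)$, where $x_\mu$ is the mean of the probability distribution on $[0,1]$ proportional to $W\,dH$.

Next, rescale time by $w_{A^+}$ in \eqref{eq:nu}. The sets $B=C\cup\{r\}$ with $r\in R$ have $w_B/w_{A^+}=p_r$, so together they contribute the factor $W(t)$. All other sets $B\neq A^\pm$ together contribute a nonnegative, nonincreasing factor $K(t)$. Hence
\[
\nu(A^+)=\int_0^1(1-\rho t)W(t)K(t)\,dt,\qquad
\nu(A^-)=\rho\int_0^1(1-t)W(t)K(t)\,dt.
\]
Thus $\nu(A^+)/\nu(A^-)=h(x_\nu)$, where $x_\nu$ is the mean of the distribution on $[0,1]$ proportional to $WK\,dt$.

It remains to prove $x_\nu\leq x_\mu$. Let $x_0$ be the mean of the distribution on $[0,1]$ proportional to $W\,dt$. Since $K$ is nonincreasing, the association inequality gives $x_\nu\leq x_0$.

Let $Y$ be the minimum of $1$ and the times $T_r$ for $r\in R$. Then $\pr{Y>t}=W(t)$ for $0\leq t<1$, so $x_0=\ex{Y^2}/(2\ex{Y})$ and $\int_0^1W\,dH=\ex{YG(Y)}$. Integration by parts and the monotonicity of $G$ give
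\[
\int_0^1tW(t)\,dH(t)=\ex{Y^2G(Y)-\int_0^YtG(t)\,dt}\geq\tfrac12\,\ex{Y^2G(Y)}.
\]
Consequently,
\[
x_\mu\geq\frac{\ex{Y^2G(Y)}}{2\,\ex{YG(Y)}}\geq\frac{\ex{Y^2}}{2\,\ex{Y}}=x_0.
\]
The second step is the association inequality for the functions $y$ and $G(y)$, under the law of $Y$ reweighted by $y$.
\end{proof}

The subsets are only partially ordered, so a monotone likelihood ratio is not enough for dominance. We also need a positive dependence property of $\nu$. Write each $m$-subset as an increasing vector of indices. Let $A\vee B$ be the coordinatewise minimum and $A\wedge B$ the coordinatewise maximum. These operations make the $m$-subsets a distributive lattice. We write $A\geq B$ when $A\vee B=A$, which implies $A\succeq B$.

\begin{lemma}\label{lem:fkg}
For all $m$-subsets $A$ and $B$, we have $\nu(A\vee B)\,\nu(A\wedge B)\geq\nu(A)\,\nu(B)$.
\end{lemma}
\begin{proof}
Let $w_*=\max_Aw_A$. If $w_A<w_*$, the integrand in \eqref{eq:nu} vanishes beyond $1/w_*$, so we may always take $1/w_*$ as the upper limit. Multiply and divide the integrand by $1-w_At$ and expand $1/(1-w_At)$ as a geometric series. By monotone convergence, $\nu(A)=g(\log w_A)$, where
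\[
g(y)=\sum_{n\geq0}c_ne^{(n+1)y},\qquad c_n=\int_0^{1/w_*}t^n\prod_{|F|=m}(1-w_Ft)\,dt>0.
\]
The function $g$ does not depend on $A$ and is finite for $y\leq\log w_*$. By H\"older's inequality, $\log g$ is convex there. Now $w_{A\vee B}\,w_{A\wedge B}=w_Aw_B$, and both $w_A$ and $w_B$ lie between $w_{A\wedge B}$ and $w_{A\vee B}$. The claim follows from convexity of $\log g$.
\end{proof}

We combine Lemmas~\ref{lem:ratio} and~\ref{lem:fkg} using two classical results. The FKG inequality \cite{fkg} states that if a distribution on a finite distributive lattice satisfies the inequality of Lemma~\ref{lem:fkg}, then any two nondecreasing functions have nonnegative covariance. Strassen's theorem \cite{strassen} states that if $\mu(\mathcal{U})\geq\nu(\mathcal{U})$ for every upward closed subset $\mathcal{U}$ of a finite partially ordered set, then $A\sim\mu$ and $B\sim\nu$ can be coupled so that $A\geq B$.

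\begin{theorem}\label{thm:joint}
Algorithm~\ref{alg:top} dominates Joint Permute-and-Flip.
\end{theorem}
\begin{proof}
If $A\geq B$, we can pass from $B$ to $A$ by lowering the coordinates one at a time, starting with the first. Lemma~\ref{lem:ratio} applies to each step, so $\mu/\nu$ is nondecreasing on the lattice. Its mean under $\nu$ is $1$. For an upward closed $\mathcal{U}$, the FKG inequality gives
\[
\mu(\mathcal{U})=\mathbb{E}_{A\sim\nu}\left[\ind{A\in\mathcal{U}}\,\frac{\mu(A)}{\nu(A)}\right]\geq\nu(\mathcal{U}),
\]
and Strassen's theorem supplies the coupling.
\end{proof}

\section{The Size of the Improvement}\label{sec:factor}
Repeated Permute-and-Flip restarts the race after each finisher. We first bound the effect of one restart. The main step is an application of the privacy inequality \eqref{eq:priv}: a race in progress is a fresh race with perturbed weights.

\begin{lemma}\label{lem:restart}
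Let $s=(s_1,\dots,s_n)$ be a list of $n\geq2$ distinct elements of $R$. Put $R'=R\setminus\{s_1\}$ and $s'=(s_2,\dots,s_n)$. Then
\[
P_R(s_1;p)\,P_{R'}(s';p)\leq\frac{n+1}{2}\,P_R(s;p).
\]
\end{lemma}
\begin{proof}
Scale the weights so that $\max_{j\in R'}p_j=1$. Outcome $s_1$ can win only at a time $t<1$, and it does so with density
\[
f(t)=p_{s_1}\ind{p_{s_1}t<1}\prod_{j\in R'}(1-p_jt).
\]
Given that it wins at time $t$, the residual times $T_j-t$ for $j\in R'$ are independent and uniform on $(0,1/p_j-t)$. They form a race with weights $p_j/(1-p_jt)$ or, after scaling, with weights
\[
p^{(t)}_j=p_j\,\frac{1-t}{1-p_jt}\in\big[(1-t)p_j,\ p_j\big].
\]
Applying \eqref{eq:priv} with $c=1-t$ to the list $s'$ yields
\[
P_R(s;p)=\int_0^1f(t)\,P_{R'}(s';p^{(t)})\,dt\geq P_{R'}(s';p)\int_0^1f(t)(1-t)^{n-1}\,dt.
\]
One of the factors of $f$ is $1-t$, so $f(t)/(1-t)$ is nonincreasing on $[0,1)$. The same is true of $(1-t)^{n-1}$. The association inequality under the density $2(1-t)$ now gives
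\[
\int_0^1f(t)(1-t)^{n-1}\,dt\geq\int_0^1f(t)\,dt\int_0^12(1-t)^n\,dt=\frac{2}{n+1}\,P_R(s_1;p).\qedhere
\]
\end{proof}

Iterating this bound turns out to lose nothing in the worst case.

\begin{theorem}\label{thm:factor}
Let $P(s)$, $Q_{\mathrm{PF}}(s)$ and $Q_{\mathrm{EM}}(s)$ be the probabilities that Algorithm~\ref{alg:top}, Repeated Permute-and-Flip and the Repeated Exponential Mechanism return the list $s$. For all $q$ and $s$,
\begin{equation}\label{eq:factor}
Q_{\mathrm{PF}}(s)\leq\frac{(m+1)!}{2^m}\,P(s),\qquad Q_{\mathrm{EM}}(s)\leq(m+1)!\,P(s).
\end{equation}
Hence the same bounds hold for the expectation of any nonnegative loss. For every $k>m$, the supremum over nonconstant $q$ of the ratio of expected error to that of Algorithm~\ref{alg:top} equals
\begin{enumerate}
\item $(m+1)!/2^m$ for Repeated Permute-and-Flip,
\item $(m+1)!$ for the Repeated Exponential Mechanism, and
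\item $\infty$ for Joint Permute-and-Flip, provided $m\geq2$.
\end{enumerate}
\end{theorem}
\begin{proof}
With $R_\ell=[k]\setminus\{s_1,\dots,s_{\ell-1}\}$, we have $Q_{\mathrm{PF}}(s)=\prod_{\ell=1}^mP_{R_\ell}(s_\ell;p)$. Merge these factors from right to left using Lemma~\ref{lem:restart}. The total cost is $\prod_{n=2}^m(n+1)/2=(m+1)!/2^m$, which proves the first bound.

For any $R$ and $i\in R$, put $Z=\sum_{j\in R}p_j$. Then \eqref{eq:race} gives
\[
P_R(i;p)\geq p_i\int_0^{1/Z}(1-Zt)\,dt=\frac{p_i}{2Z}.
\]
Therefore $Q_{\mathrm{EM}}(s)\leq2^mQ_{\mathrm{PF}}(s)$, and the second bound follows.

For the lower bounds, take the weights $(1,\delta,\dots,\delta)$ and let $\delta\to0$. The error is zero if outcome $1$ is selected and is $\lambda^{-1}\log(1/\delta)$ otherwise. For each list $s$ that omits outcome $1$, \eqref{eq:race} gives
\[
P(s)=\delta^m\int_0^1\frac{t^{m-1}}{(m-1)!}(1-t)(1-\delta t)^{k-m-1}\,dt\sim\frac{\delta^m}{(m+1)!}.
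\]
The same computation for a single round gives $Q_{\mathrm{PF}}(s)\sim(\delta/2)^m$, while $Q_{\mathrm{EM}}(s)\sim\delta^m$. This proves (1) and (2). Finally, Joint Permute-and-Flip visits a given set omitting outcome $1$ first with probability $1/\binom{k}{m}$, and then accepts it with probability $\delta$. It therefore errs with probability at least $\delta/\binom{k}{m}$, which proves (3).
\end{proof}

The first constant is $3/2$ for $m=2$, is $22.5$ for $m=5$, and is about $39{,}000$ for $m=10$. These ratios are approached on inputs where errors are rare, but the difference is not limited to such inputs. Take $m$ outcomes of weight $1$ and one of weight $\delta<1$. Then Algorithm~\ref{alg:top} and Repeated Permute-and-Flip return the optimal set with probabilities
\[
1-\frac{m\delta}{m+1}\qquad\text{and}\qquad\prod_{j=2}^{m+1}\Big(1-\frac{\delta}{j}\Big),
\]
because the maximum of $m$ uniform variables has mean $m/(m+1)$ and the minimum of $j-1$ of them has mean $1/j$. For fixed $\delta$ and growing $m$, the first probability stays above $1-\delta$ and the second tends to zero.

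\section{The Optimality}\label{sec:opt}
We now ask whether Algorithm~\ref{alg:top} can be improved in turn. In this section mechanisms return sets, $e_i$ is the $i$-th unit vector, and we write $\mu(A;q)$ to show the dependence of $\mu$ on the scores.

Call a mechanism $M$ \emph{itemwise} if
\begin{equation}\label{eq:item}
\pr{M(q+te_i)=A}\leq e^{\lambda t}\,\pr{M(q)=A}\qquad\text{for all }q,\ A,\ i\in A,\ t\geq0.
\end{equation}
Since $2\Delta\lambda=\varepsilon/m$, this condition allots an equal share of the budget to each selected outcome. Algorithm~\ref{alg:top} and Joint Permute-and-Flip are itemwise by \eqref{eq:race} and \eqref{eq:nu}. So is Algorithm~\ref{alg:peel}. Indeed, fix the set chosen in each round. By \eqref{eq:lip}, raising $q_i$ by $t$ multiplies the probability of the batch containing $i$ by at most $e^{\lambda t}$. It cannot raise the probabilities of earlier batches and does not affect later ones.

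For Algorithm~\ref{alg:top}, the constraint \eqref{eq:item} is tight whenever $i$ has displaced a better outcome.

\begin{lemma}\label{lem:tight}
If $i\in A$, $j\notin A$ and $0\leq t\leq q_j-q_i$, then $\mu(A;q+te_i)=e^{\lambda t}\mu(A;q)$.
\end{lemma}
\begin{proof}
With $V=\min_{r\notin A}T_r$, we have $\mu(A;q)=\ex{\prod_{\ell\in A}\min\{1,p_\ell V\}}$. Since $V\leq1/p_j$, the factor for $i$ equals $p_iV$ as long as $p_i\leq p_j$.
\end{proof}

This lets us carry the recurrence of McKenna and Sheldon \cite{paf} over to $m$ outcomes. Call a mechanism \emph{symmetric} if permuting the scores permutes its output distribution accordingly.

\begin{theorem}\label{thm:pareto}
Let $M$ be an itemwise mechanism whose expected error is at most that of Algorithm~\ref{alg:top} for every $q$. Then the expected errors are equal for every $q$. If $M$ is symmetric, it returns each set with the same probability as Algorithm~\ref{alg:top}.
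\end{theorem}
\begin{proof}
First let $M$ be symmetric. Fix a finite set $\Gamma\subset\mathbb{R}$. We prove that the distributions agree on $\Gamma^k$ by downward induction on $\sum_iq_i$.

If $A$ is not optimal for $q$, choose $i\in A$ and $j\notin A$ with $t=q_j-q_i>0$. The vector $q'=q+te_i$ lies in $\Gamma^k$ and has a larger sum. By \eqref{eq:item}, the induction hypothesis and Lemma~\ref{lem:tight},
\[
\pr{M(q)=A}\geq e^{-\lambda t}\,\pr{M(q')=A}=e^{-\lambda t}\mu(A;q')=\mu(A;q).
\]
This holds for every set with positive error, so the assumption on the expected error forces equality for all of them. The optimal sets differ only by permutations of outcomes with equal scores, so both mechanisms divide the remaining probability equally among them. This last observation also covers the base case, where $q$ is constant and all sets are optimal.

For general $M$, permute the scores uniformly at random, run $M$, and undo the permutation. The resulting mechanism is symmetric and satisfies the hypotheses. Its expected error at $q$ therefore equals that of Algorithm~\ref{alg:top}. It is also the average of the expected errors of $M$ at the permutations of $q$, none of which exceeds that value. So all of them equal it.
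\end{proof}

Mechanisms that are not itemwise can be much better on some inputs. Consider the exponential mechanism over $m$-subsets with score $\min_{i\in A}q_i$, which has sensitivity $\Delta$ and is a version of the canonical mechanism of \cite{lipschitz}. Let $m\geq2$ and $k\geq m+2$, and take the weights $(1,\dots,1,\delta)$. As $\delta\to0$, this mechanism errs with probability $O(\delta^m)$, while Algorithm~\ref{alg:top} errs with probability $m\delta/k$. Our last result shows that any such gain must be paid for on other inputs, with no assumption beyond privacy.

\begin{theorem}\label{thm:nofree}
Let $M$ be an $\varepsilon$-differentially private mechanism that dominates Algorithm~\ref{alg:top}. If more than $m$ outcomes share the highest score in $q$, then $M$ and Algorithm~\ref{alg:top} return an optimal set with the same probability. In particular, for $m\geq2$ and $k\geq m+2$, no $\varepsilon$-differentially private mechanism dominates both Algorithm~\ref{alg:top} and the canonical mechanism above.
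\end{theorem}
\begin{proof}
Let $A$ be optimal for $q$. Form $q'$ by subtracting $n\Delta$ from the scores in $A$ and adding $n\Delta$ to all others. For a large enough integer $n$, every score of $q'$ in $A$ is below every score outside $A$. Then $A\succeq B$ holds at $q'$ only for $B=A$, so dominance gives $\pr{M(q')=A}\leq\mu(A;q')$.

Some outcome outside $A$ has the highest score in $q$. Shift invariance and $m$ applications of Lemma~\ref{lem:tight} thus give $\mu(A;q)=e^{2n\Delta\lambda m}\mu(A;q')=e^{n\varepsilon}\mu(A;q')$. Applying Definition~\ref{def:dp} $n$ times, we get
\[
\pr{M(q)=A}\leq e^{n\varepsilon}\,\pr{M(q')=A}\leq\mu(A;q).
\]
Summing over optimal $A$ gives one inequality, and dominance at $q$ gives the other. The final statement follows from the preceding example with small $\delta$.
\end{proof}

\section{Related Work}\label{sec:related}
McKenna and Sheldon \cite{paf} proved Theorem~\ref{thm:peel} for $m=1$ and Gumbel noise. They compared with Laplace noise numerically and left further comparison to future work. They also observed error ratios approaching two and asked whether a larger ratio is possible, which the case $m=1$ of Theorem~\ref{thm:factor} rules out. The idea behind Theorem~\ref{thm:pareto}, that tight privacy constraints and symmetry determine the mechanism, is theirs. The equivalence of Ding et al.~\cite{ding} is what allows us to treat both extensions of Permute-and-Flip as races.

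Peeling goes back to Bhaskar et al.~\cite{bhaskar}. One-shot selection was analyzed with Gumbel noise by Durfee and Rogers \cite{durfee} and with Laplace noise by Qiao et al.~\cite{qiao}. Shekelyan and Loukides \cite{lipschitz} introduced condition \eqref{eq:lip} and proved the privacy of one-shot selection under it, including exponential noise (see also \cite{freegap}). They reported that exponential noise did best in their experiments. Theorem~\ref{thm:peel} shows that it is best in their whole class of noise distributions, on every input. The first step of Lemma~\ref{lem:inv} is the usual quantile coupling for the dispersive order \cite{orders}. What we add is that the comparison survives the redrawing of noise.

The same distributions occur in survey sampling. The race in Algorithm~\ref{alg:top} is Ohlsson's sequential Poisson sampling \cite{ohlsson}, also known as priority sampling \cite{priority}. The Repeated Exponential Mechanism is successive sampling, and the exponential mechanism over subsets scored by their sums is rejective sampling. Yu \cite{yu} proved that, in our terminology, successive sampling dominates rejective sampling. His argument, a likelihood ratio comparison on the lattice of $m$-subsets, is the closest precedent for Theorem~\ref{thm:joint}. It uses the product form of rejective sampling, which Joint Permute-and-Flip lacks. Theorem~\ref{thm:joint} also cannot be obtained by passing through successive sampling, which fails to dominate Joint Permute-and-Flip already for $m=1$.

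Another line of work selects a subset or a list in one step, using a score that depends on its worst mistake rather than on a sum \cite{lipschitz,joint,wu}. These mechanisms often outperform peeling, especially when score gaps are large. Theorem~\ref{thm:joint} does not cover them, and Theorem~\ref{thm:nofree} and the example before it show that neither Algorithm~\ref{alg:top} nor the canonical mechanism considered there dominates the other. All of our comparisons are at equal $\varepsilon$ under pure differential privacy. Under concentrated differential privacy the exponential mechanism has a stronger composition guarantee, which changes the calibration (see \cite{joint}).

\section{Conclusions}\label{sec:conc}
The identity between Permute-and-Flip and Report Noisy Max with exponential noise does not extend to the selection of several outcomes. It becomes an inequality that always favors adding the noise once. Wherever Repeated Permute-and-Flip is run on a fixed vector of scores, Algorithm~\ref{alg:top} can replace it with the same pure privacy guarantee and stochastically better output. For $m$-subsets scored by their sums, the same holds for Permute-and-Flip over the exponentially large space of subsets.

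Our coupling relies on the scores staying fixed between rounds. In greedy algorithms, such as private submodular maximization, each selection changes the remaining scores. We do not know whether reusing the noise can give a comparable improvement in that setting.

\end{document}
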